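# A Note on Feasible Arcs under the Relaxed Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fazzio, Sánchez and Schuverdt showed that, for twice continuously differentiable constraints, the relaxed constant rank constraint qualification (with ranks constant on a full neighbourhood of the point) implies their reformulation of McCormick's second-order constraint qualification. We give a short proof of this theorem. The required arc solves one explicit differential equation, which is classical in the case of linearly independent gradients. The proof uses linear algebra, the chain rule and local existence for differential equations. It needs no change of coordinates, no functional dependence, and none of the implicit function, inverse function or constant rank theorems.

**Keywords:** nonlinear programming, constant rank, feasible arcs, second-order optimality conditions.

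## 1 INTRODUCTION

This note concerns the problem

$$
\begin{array}{rl}
\text{Minimize} & f(x)\\
\text{s. t.} & h_i(x)=0,\quad i=1,\dots,m,\\
& g_j(x)\le 0,\quad j=1,\dots,p,
\end{array}\tag{1.1}
$$

with $f,h_i,g_j:\mathbb R^n\to\mathbb R$ of class $C^2$. Write $\Omega$ for its feasible set. For $x\in\Omega$, put $A(x)=\{j: g_j(x)=0\}$ and

$$
L(x)=\{d\in\mathbb R^n:\ \nabla h_i(x)^Td=0,\ i=1,\dots,m;\ \ \nabla g_j(x)^Td\le 0,\ j\in A(x)\}.
$$

The Lagrangian is $l(x,\lambda,\mu)=f(x)+\sum_i\lambda_ih_i(x)+\sum_j\mu_jg_j(x)$. Let $\Delta(x)$ be the set of pairs $(\lambda,\mu)$ such that

$$
\nabla_x l(x,\lambda,\mu)=0,\qquad \mu_j\ge0,\quad \mu_jg_j(x)=0,\quad j=1,\dots,p. \tag{1.2}
$$

A feasible $x$ is a *KKT point* when $\Delta(x)\neq\emptyset$. Given $(\lambda,\mu)\in\Delta(x)$, the critical cone is

$$
C(x)=\{d\in L(x):\ \nabla g_j(x)^Td=0\ \text{ whenever }\mu_j>0\},
$$

and the strong second-order optimality condition (*SSOC*) reads

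$$
d^T\nabla_x^2l(x,\lambda,\mu)\,d\ge0\qquad\text{for all }d\in C(x). \tag{1.3}
$$

Conditions (1.2) and (1.3) may fail at a local minimizer unless the constraints satisfy some qualification. McCormick [9] formulated qualifications in terms of feasible arcs. Janin [8] introduced the constant rank constraint qualification, and in [1] it was shown to give *SSOC* for every multiplier. Minchenko and Stakhovski [10, 11] introduced and studied its relaxed form, *rCRCQ*, which has the same consequence.

In [5], Fazzio, Sánchez and Schuverdt merged McCormick's qualifications into a single condition, *REF-McCormick*. They proved that it gives (1.2) and (1.3) at local minimizers [5, Theorem 2.1], and that it follows from *rCRCQ* [5, Theorem 3.2]. The second theorem is the substantial one and is our subject. Its difficulty is to build a twice differentiable arc along which several constraints, with possibly dependent gradients, all vanish.

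In [5], the arc comes from the implicit function theorem applied to an independent subfamily, and the other constraints are handled by an appeal to functional dependence. In [1, 3, 8], arcs come from a diffeomorphism supplied by the constant rank theorem. That theorem is also the tool in the recent paper [2, Lemma 2.3].

The simplest self-contained proof that we know is due to Ribeiro and Sachine [14, Lemmas 2.1 and 2.2, Proposition 3.3]. They first build a chart with the inverse function theorem. A rank argument then shows that, in this chart, the dependent constraints do not involve the free variables. A second change of variables normalizes the derivative of the chart, and the arc is the image of a segment.

In this work, all these steps are replaced by the equation $\alpha'=P(\alpha)d$, where $P(y)$ is the orthogonal projector onto the vectors orthogonal to the relevant gradients at $y$. The equation is not new. For independent gradients it is a classical way of producing feasible arcs (see [6] and [4, Section 4.3]). Flows of projected fields also underlie continuous gradient projection methods [15], including versions for dependent gradients [13]. Our contribution is the observation that this equation alone proves the theorem under *rCRCQ*: the dependent constraints, the initial velocity and the second derivative require no further construction. We have not found this argument in the literature on constant rank qualifications.

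Section 2 recalls *REF-McCormick* and its consequences. Section 3 contains the new proof. It also explains why a misprint in the definition of *rCRCQ* in [5] must be corrected. Section 4 closes the note.

## 2 THE REFORMULATED MCCORMICK CONDITION

**Definition 2.1.** (Ref. [5]) *A point $x\in\Omega$ satisfies REF-McCormick when each nonzero $d\in L(x)$ admits $\delta>0$ and a twice differentiable arc $\alpha:[0,\delta]\to\mathbb R^n$ with $\alpha(0)=x$, $\alpha'(0)=d$ and, for $0<t\le\delta$,*

$$
\begin{aligned}
h_i(\alpha(t))&=0, && i=1,\dots,m;\\
g_j(\alpha(t))&=0, && j\in A(x),\ \nabla g_j(x)^Td=0;\\
g_j(\alpha(t))&<0, && j\in A(x),\ \nabla g_j(x)^Td<0.
\end{aligned}\tag{2.1}
$$

Inactive constraints remain negative near $x$, so such an arc lies in $\Omega$ for small $t$.

The next result is [5, Theorem 2.1]. Its proof is the textbook argument (compare [12, Theorem 12.5]), given so that the whole passage from *rCRCQ* to *SSOC* can be checked here.

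**Theorem 2.1.** *Let $x^*$ be a local minimizer of (1.1) satisfying REF-McCormick. Then $\Delta(x^*)\ne\emptyset$, and (1.3) holds at $x^*$ for all $(\lambda,\mu)\in\Delta(x^*)$.*

**Proof.** Take a nonzero $d\in L(x^*)$ and its arc $\alpha$. For small $t$ we have $f(\alpha(t))\ge f(x^*)$, so $\nabla f(x^*)^Td\ge0$. By Farkas' lemma, a vector whose inner product with every $d\in L(x^*)$ is nonnegative has the form $-\sum_i\lambda_i\nabla h_i(x^*)-\sum_{j\in A(x^*)}\mu_j\nabla g_j(x^*)$ with $\mu_j\ge0$. Setting $\mu_j=0$ for $j\notin A(x^*)$ gives (1.2).

Now take any $(\lambda,\mu)\in\Delta(x^*)$, a nonzero $d\in C(x^*)$ and its arc $\alpha$. By (2.1), every constraint with a nonzero multiplier vanishes along $\alpha$, so $l(\alpha(t),\lambda,\mu)=f(\alpha(t))$. Since $\nabla_xl(x^*,\lambda,\mu)=0$ and $\alpha(t)-x^*=td+o(t)$, Taylor's formula for $l$ at $x^*$ yields

$$
0\le f(\alpha(t))-f(x^*)=\tfrac12t^2\,d^T\nabla_x^2l(x^*,\lambda,\mu)\,d+o(t^2).
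$$

Divide by $t^2$ and let $t\downarrow0$. $\square$

## 3 RELATION WITH THE CONSTANT RANK CONDITION

**Definition 3.1.** (Ref. [10]) *A point $x\in\Omega$ satisfies rCRCQ when it has a neighbourhood $V$ in $\mathbb R^n$ such that, for each $J\subset A(x)$, the rank of*

$$
\{\nabla h_i(y)\}_{i=1,\dots,m}\cup\{\nabla g_j(y)\}_{j\in J}
$$

*does not depend on $y\in V$.*

This is the standard definition, and it is the one used in the proof of [5, Theorem 3.2]. The printed Definition 3.2 of [5] has $V\cap\Omega$ in place of $V$. Counterexample 2 below shows that the theorem is false with that wording.

We use the existence part of the Picard–Lindelöf theorem [7, Chapter II]:

> If $U\subset\mathbb R^n$ is open, $x^*\in U$ and $v:U\to\mathbb R^n$ is $C^1$, then there are $\varepsilon>0$ and a $C^1$ map $\alpha:(-\varepsilon,\varepsilon)\to U$ with $\alpha(0)=x^*$ and $\alpha'(t)=v(\alpha(t))$.

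**Theorem 3.1.** *If $x^*\in\Omega$ satisfies rCRCQ, then it satisfies REF-McCormick, with arcs of class $C^2$.*

**Proof.** Fix $d\in L(x^*)$. List as $c_1,\dots,c_q$ all the $h_i$, together with the active $g_j$ for which $\nabla g_j(x^*)^Td=0$. Order them so that the first $r$ gradients at $x^*$ form a basis of the span of all $q$, and let $B(y)$ be the matrix with columns $\nabla c_1(y),\dots,\nabla c_r(y)$.

On a small open neighbourhood $U$ of $x^*$, these $r$ columns are independent, by continuity, and the whole family has rank $r$, by *rCRCQ*. Hence

$$
\nabla c_k(y)\in\operatorname{range}B(y),\qquad k=1,\dots,q,\quad y\in U. \tag{3.1}
$$

Define on $U$ the $C^1$ vector field

$$
v(y)=d-B(y)\big(B(y)^TB(y)\big)^{-1}B(y)^Td, \tag{3.2}
$$

read as $v\equiv d$ if $r=0$. Multiplying by $B(y)^T$ gives $B(y)^Tv(y)=0$. Also $v(x^*)=d$, because $B(x^*)^Td=0$.

Let $\alpha:(-\varepsilon,\varepsilon)\to U$ solve $\alpha'=v(\alpha)$, $\alpha(0)=x^*$. Then $\alpha'(0)=d$, and $\alpha$ is $C^2$ because $\alpha'=v\circ\alpha$ is $C^1$. By (3.1) and $B^Tv=0$,

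$$
\frac{d}{dt}\,c_k(\alpha(t))=\nabla c_k(\alpha(t))^T\,v(\alpha(t))=0,\qquad k=1,\dots,q. \tag{3.3}
$$

So $c_k(\alpha(t))=c_k(x^*)=0$, which gives the equalities in (2.1).

Each remaining active constraint satisfies $g_j(\alpha(t))/t\to\nabla g_j(x^*)^Td<0$ as $t\downarrow0$. There are finitely many of them, so the strict inequalities in (2.1) hold on some interval $(0,\delta]$ with $\delta<\varepsilon$. $\square$

Theorems 2.1 and 3.1 together give the known second-order result.

**Corollary 3.1.** *A local minimizer of (1.1) that satisfies rCRCQ is a KKT point, and SSOC holds there for every multiplier.*

The converse of Theorem 3.1 fails, as the following example from [5] shows.

**Counterexample 1.** *REF-McCormick does not imply rCRCQ.*

In $\mathbb R^2$, take $g_1(x)=x_1$, $g_2(x)=x_1e^{x_2}$ and $x^*=0$. The two gradients have determinant $x_1e^{x_2}$. Their rank is therefore $1$ at $x^*$ and $2$ wherever $x_1\ne0$, so *rCRCQ* fails. For $t>0$, both $g_1(td)$ and $g_2(td)$ have the sign of $d_1=\nabla g_1(0)^Td=\nabla g_2(0)^Td$. Thus $\alpha(t)=td$ satisfies (2.1) for every $d\in L(0)$.

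**Counterexample 2.** *Constant rank on $V\cap\Omega$ does not imply REF-McCormick.*

In $\mathbb R$, take the single constraint $h_1(x)=x^2$. Then $\Omega=\{0\}$, so the rank is trivially constant on $V\cap\Omega$. However, $L(0)=\mathbb R$, and every arc in $\Omega$ has velocity zero.

Although $V\cap\Omega$ is too small a set, the proof of Theorem 3.1 does not need the whole of $V$, since (3.1) is used only along the arc. The idea of imposing constant rank only on a level set appears in [2, Lemma 2.3], whose proof applies the constant rank theorem twice. With (3.2), a statement of this type needs no new construction.

**Proposition 3.1.** *Let $x^*\in\Omega$ and $d\in L(x^*)$, and choose $c_1,\dots,c_q$ and $r$ as in the proof of Theorem 3.1. Suppose that $\{\nabla c_k(y)\}_{k=1}^q$ has rank $r$ at every $y$ near $x^*$ with $c_1(y)=\dots=c_r(y)=0$. Then there is a $C^2$ arc with $\alpha(0)=x^*$ and $\alpha'(0)=d$ that satisfies (2.1) on some interval $(0,\delta]$.*

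**Proof.** Choose $U$ so that the columns of $B$ are independent and the hypothesis applies on $U$. Define $v$ and $\alpha$ as before. The identity $B^Tv=0$ gives (3.3) for $k\le r$, so $c_1,\dots,c_r$ vanish along $\alpha$. By hypothesis, the inclusion in (3.1) then holds at each $y=\alpha(t)$, which gives (3.3) for all $k$. The strict inequalities follow as before. $\square$

## 4 FINAL REMARKS

The implication from *rCRCQ* to *REF-McCormick* has been reduced to one fact of linear algebra: a vector orthogonal to a basis of the gradients is orthogonal to all of them. The rank hypothesis keeps a basis at $x^*$ a basis nearby, and the chain rule then treats independent and dependent constraints in the same line, (3.3). The only existence theorem used in that proof concerns an arbitrary $C^1$ vector field and involves neither ranks nor level sets.

The constructions in [1, 3, 8, 14] straighten the level sets of the constraints near the point. This is more than Definition 2.1 asks for, and producing a single curve is what makes the present proof shorter.
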